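\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label=(\roman*)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\V}{\mathcal V}
\newcommand{\W}{\mathcal W}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\proj}{\mathbf{Proj}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{argmax}

\title{Speed Limits for Multiobjective Inertial Gradient Systems\\ with Time Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multiobjective inertial gradient system with time scaling (MITS) is known to reach the rate $O(1/(t^2\beta(t)))$ under growth conditions on the scaling $\beta$. We prove lower bounds that hold for each individual trajectory. Let the objectives be $L$-smooth and $\mu$-strongly convex, with $\mu=0$ allowed. Let the damping parameter satisfy $\alpha>1$, and let $\beta$ be nondecreasing with $t\dot\beta/\beta$ bounded. Consider any trajectory that converges and does not stop in finite time. Its squared distance to the limit plus its scaled kinetic energy is at least $c\,t^{-2\alpha}\beta(t)^{-1}\exp(-\kappa\int_1^t\sqrt\beta)$, where $\kappa=(L-\mu)/\sqrt{2(L+\mu)}$. This $\kappa$ is optimal when the number of objectives and the initial velocity are unrestricted. Two quadratics already give decay that is exponential in $\int_1^t\sqrt\beta$, even from rest, which is impossible for one objective. If the limit has a unique Karush--Kuhn--Tucker multiplier, we show that the gap function of MITS is at least $c/(t^{2\alpha}\beta(t))$. If moreover $\beta(t)=t^p$, the objectives are $C^3$, and their weighted Hessian at the limit is positive definite, its exact order is $t^{-\alpha-p/2}$.
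\end{abstract}

\section{Introduction}
Let $f_1,\dots,f_m:\R^n\to\R$ be convex functions with Lipschitz gradients, and write $[m]=\{1,\dots,m\}$. We are concerned with the problem
\begin{equation}\label{MOP}
\min_{x\in\R^n}F(x):=(f_1(x),\dots,f_m(x))^\top.\tag{MOP}
\end{equation}
Let $C(x)$ be the convex hull of $\nabla f_1(x),\dots,\nabla f_m(x)$. Attouch--Garrigos \cite{AG} introduced inertial dynamics for \eqref{MOP}. Sonntag--Peitz \cite{SP} equipped them with the vanishing damping of Su--Boyd--Cand\`es \cite{SBC} and obtained the rate $O(1/t^2)$ for the merit function $u_0$ of Tanabe--Fukuda--Yamashita \cite{TFY}. Following the single-objective time scaling of Attouch--Chbani--Riahi \cite{ACR}, Yin \cite{Yin} proposed the \emph{Multiobjective Inertial Gradient System with Time Scaling}:
\begin{equation}\label{MITS}
\frac\alpha t\dot x(t)+\proj_{\beta(t)C(x(t))+\ddot x(t)}(0)=0.\tag{MITS}
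\end{equation}
For bounded trajectories starting from rest, under growth conditions on $\beta$ and a boundedness condition on the Pareto set, \cite{Yin} gives $u_0(x(t))=O(1/(t^2\beta(t)))$ and convergence to a weakly Pareto optimal point $x^*$. For $\beta(t)=t^p$ with $0\le p<\alpha-3$, it also shows that the gap function
\begin{equation}\label{gap}
\W(t):=\min_{i\in[m]}\big(f_i(x(t))-f_i(x^*)\big)+\frac{\|\dot x(t)\|^2}{2\beta(t)}
\end{equation}
is $o(t^{-2-p})$. Further upper bounds for multiobjective flows can be found in \cite{Yin2,JL}. The lower bounds of Sampaio \cite{Sam} concern first-order algorithms on worst-case instances built from scalar problems. They do not say how fast a given trajectory can be.

For $m=1$ that question has a simple answer. The energy is lost only through the viscous term, so $\W(t)\ge c/(t^{2\alpha}\beta(t))$ on every nonconstant trajectory. Estimates of this kind, and two-sided rates near a nondegenerate minimum in dimension one, go back to Cabot--Engler--Gadat \cite{CEG}. Optimal exponents under geometric conditions are given by Aujol--Dossal--Rondepierre \cite{ADR}.

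For $m>1$ this argument fails. The projection in \eqref{MITS} selects the element of $C(x)$ that opposes the motion most. It therefore acts as a dry friction, which does not vanish as $t\to\infty$. Dry friction can stop a trajectory in finite time \cite{AAC,Adly}. The closest earlier result that we know is Cabot's alternative between finite-time and exponential convergence \cite{Cabot}. There the friction law is independent of the position and dry in every direction. Here the set $C(x)$ moves with $x$, and its interior is empty whenever $m\le n$. We ask:
\begin{itemize}
\item \textbf{Question-1}: How fast can a trajectory of \eqref{MITS} converge without stopping? Can it beat every power of $t$?
\item \textbf{Question-2}: When is the convergence necessarily sublinear, and how far can the exponent $2+p$ then be raised?
\end{itemize}
Our lower bounds concern convergent trajectories that do not stop in finite time. They hold for arbitrary initial data under Assumption~\ref{standing}: the objectives are $L$-smooth and $\mu$-strongly convex with $\mu\ge0$, $\alpha>1$, and $\beta$ is nondecreasing with $t\dot\beta/\beta$ bounded.

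\subsection{Main contribution for Question-1}
Define
\begin{equation}\label{defs}
s(t):=\int_1^t\sqrt{\beta(\tau)}\,d\tau,\qquad
\V(t):=\frac{\|\dot x(t)\|^2}{\beta(t)}+\frac{L+\mu}2\|x(t)-x^*\|^2,\qquad
\kappa:=\frac{L-\mu}{\sqrt{2(L+\mu)}}.
\end{equation}
\begin{itemize}
\item \textbf{A universal speed limit.} We prove that $\V(t)\ge c\,t^{-2\alpha}\beta(t)^{-1}e^{-\kappa s(t)}$, and that $\W$ is not $O(e^{-\kappa's(t)})$ for any $\kappa'>\kappa$ (Theorem~\ref{universal} and Corollary~\ref{cor}). The exponent does not depend on $m$, on $n$, or on the geometry of the gradients at $x^*$. For merely convex objectives it equals $\sqrt{L/2}$.
\item \textbf{Exponential convergence under vanishing damping.} For two quadratics on the line, $\W$ decays exponentially in $s(t)$ from every nonzero initial state, including states at rest (Example~\ref{two}).
\item \textbf{Optimality of the constant.} For $\mu<L$ and large $m$, a family of $m$ quadratics in the plane has a trajectory, with suitably chosen initial velocity, that decays with exponent $\kappa(1-O(m^{-2}))$ (Theorem~\ref{sharp}).
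\end{itemize}

\subsection{Main contribution for Question-2}
Suppose that the Karush--Kuhn--Tucker multiplier at $x^*$ is unique. This holds when the gradients at $x^*$ are affinely independent, and for any two objectives without a common minimizer.
\begin{itemize}
\item \textbf{Locking and a polynomial barrier.} After a finite time, all objectives with positive multiplier have the same gap $f_i(x(t))-f_i(x^*)$, and this gap equals $u_0(x(t))$. From then on the dry friction does no work, and $\W(t)\ge c/(t^{2\alpha}\beta(t))$ (Theorem~\ref{poly}). This order is attained.
\item \textbf{The exact exponent.} Let $\beta(t)=t^p$, let the objectives be $C^3$ near $x^*$, and let their weighted Hessian at $x^*$ be positive definite. Then $\W(t)$ is of exact order $t^{-\alpha-p/2}$ (Theorem~\ref{exact}). Strict complementarity is not needed. On such trajectories the scaling $t^p$ thus gains a factor $t^{-p/2}$, rather than $t^{-p}$.
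\end{itemize}

\subsection{Organization}
Section~\ref{sec:pre} fixes the assumptions and recalls standard tools. Section~\ref{sec:aux} rewrites \eqref{MITS} in the clock $s$. Section~\ref{sec:universal} answers Question-1, Section~\ref{sec:unique} answers Question-2, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation and assumptions}
The unit simplex of $\R^m$ is $\Delta^m$. For a closed convex cone $N$ and $u\in\R^n$, put $w=\proj_N(u)$ and $q=u-w$. Then $\ip wq=0$, and $q$ lies in the polar cone of $N$. The vectors $w$ and $q$ are the gradients at $u$ of $\frac12\|\proj_N(\cdot)\|^2$ and $\frac12\dist(\cdot,N)^2$, respectively.

The following assumption is in force throughout.
\begin{assum}\label{standing}
\leavevmode
\begin{enumerate}
\item There are $0\le\mu\le L$, with $L>0$, such that each $\nabla f_i$ is $L$-Lipschitz and each $f_i-\frac\mu2\|\cdot\|^2$ is convex.
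\item $\alpha>1$. The function $\beta\in C^1([1,\infty))$ is positive and nondecreasing, and $t\dot\beta(t)/\beta(t)$ is bounded.
\end{enumerate}
\end{assum}
Part (ii) covers the parameters used in \cite{Yin}, and $\beta(t)=t^p$ for every $p\ge0$. Put $A=(L+\mu)/2$ and $B=(L-\mu)/2$, so that $\kappa=B/\sqrt A$. Part (i) has the standard consequence
\begin{equation}\label{disc}
\|\nabla f_i(x)-\nabla f_i(z)-A(x-z)\|\le B\|x-z\|\qquad(x,z\in\R^n).
\end{equation}

\subsection{Pareto optimality and the merit function}
The set of \emph{multipliers} at $z$ is
\[
\Lambda(z):=\Big\{\lambda\in\Delta^m:\sum_i\lambda_i\nabla f_i(z)=0\Big\}.
\]
By convexity, $z$ is weakly Pareto optimal exactly when $\Lambda(z)\ne\emptyset$. The merit function of \cite{TFY} is
\[
u_0(x):=\sup_{z\in\R^n}\min_{i\in[m]}\big(f_i(x)-f_i(z)\big).
\]
If $\lambda\in\Lambda(x^*)$, then $x^*$ minimizes $f_\lambda:=\sum_i\lambda_if_i$. Hence
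\begin{equation}\label{merit}
\min_i\big(f_i(x)-f_i(x^*)\big)\le u_0(x)\le f_\lambda(x)-f_\lambda(x^*)\le\tfrac L2\|x-x^*\|^2 .
\end{equation}

\subsection{Standard tools}
\begin{lemma}[Hoffman \cite{Hof}]\label{hoffman}
For a feasible finite system of linear inequalities, the distance from any point to the solution set is at most a fixed multiple of the largest violation at that point.
\end{lemma}

\begin{lemma}[see \cite{AC,Fil}]\label{inclusion}
Let $G:[0,\infty)\times\R^k\rightrightarrows\R^k$ be upper semicontinuous with nonempty compact convex values. Suppose that its elements at $(s,\xi)$ have norm at most a constant times $1+\|\xi\|$. Then through every point $(s_0,\xi_0)$ passes a solution of $\xi'\in G(s,\xi)$ defined on $[0,\infty)$. Every sequence of such solutions that is bounded at one time has a subsequence converging locally uniformly to a solution.
\end{lemma}

\begin{lemma}\label{finite}
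Let $\phi$ be locally absolutely continuous on $[s_1,\infty)$, and let $c>0$. If $\phi'\le-c$ almost everywhere on $\{\phi>0\}$, then $\phi(s)\le0$ for all large $s$.
\end{lemma}
\begin{proof}
The positive part of $\phi$ is nonincreasing, and it decreases at rate at least $c$ until it vanishes.
\end{proof}

\section{Solution trajectories and auxiliary lemmas}\label{sec:aux}
\begin{definition}
A \emph{trajectory} is a function $x\in C^1([1,\infty),\R^n)$ such that $\dot x$ is locally absolutely continuous and \eqref{MITS} holds almost everywhere. It \emph{stops} if it is constant on some interval $[T,\infty)$.
\end{definition}
Trajectories exist for all initial data \cite{Yin}. We do not assume that they are unique.

From now on we regard all functions of $t$ as functions of $s=s(t)\in[0,\infty)$, and a prime denotes $d/ds$. Relations involving derivatives are understood almost everywhere. Set
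\[
v:=\frac{\dot x}{\sqrt\beta},\qquad \omega:=t^\alpha\sqrt\beta,\qquad
\gamma:=\frac{\omega'}{\omega}=\frac1{\sqrt\beta}\Big(\frac\alpha t+\frac{\dot\beta}{2\beta}\Big).
\]
Assumption~\ref{standing} gives $\gamma>0$, $\gamma\to0$ and $\int_0^\infty\gamma\,ds=\infty$. It also shows that $\omega$ and $1/\gamma$ grow at most polynomially in $s$. Finally,
\begin{equation}\label{omegaint}
\int_0^\infty\frac{ds}\omega=\int_1^\infty t^{-\alpha}\,dt<\infty.
\end{equation}

The next lemma is the differential inclusion of \cite{SP,Yin}, written in the new clock.
\begin{lemma}\label{clock}
The system \eqref{MITS} is equivalent to
\begin{equation}\label{DI}
x'=v,\qquad v'=-\gamma v-g,\qquad g\in\argmax_{\hat g\in C(x)}\ip{\hat g}{v}.
\end{equation}
\end{lemma}
\begin{proof}
By the variational characterization of the projection, \eqref{MITS} says that $-\frac\alpha t\dot x=\beta g+\ddot x$ for some $g\in C(x)$ with $\ip{\dot x}{\hat g-g}\le0$ for all $\hat g\in C(x)$. It remains to use $v'=\ddot x/\beta-\dot\beta\dot x/(2\beta^2)$.
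\end{proof}
We write $g=\sum_i\theta_i\nabla f_i(x)$ with $\theta=\theta(s)\in\Delta^m$. For a trajectory converging to $x^*$ we put
\[
y:=x-x^*,\qquad r:=\|y\|,\qquad a_i:=\nabla f_i(x^*),\qquad g^*:=\sum_i\theta_ia_i .
\]

\begin{lemma}\label{energy}
Let a trajectory converge to $x^*$. Then:
\begin{enumerate}
\item $v\to0$, and $\Lambda(x^*)\ne\emptyset$;
\item $\displaystyle\int_s^\infty\gamma\|v\|^2\le\W(s)\le u_0(x)+\tfrac12\|v\|^2\le\V(s)$;
\item if the trajectory does not stop, then $\W$ and $\V$ are everywhere positive.
\end{enumerate}
\end{lemma}
\begin{proof}
The energies $\W_i=f_i(x)-f_i(x^*)+\frac12\|v\|^2$ satisfy
\[
\W_i'=\ip{\nabla f_i(x)-g}{v}-\gamma\|v\|^2\le-\gamma\|v\|^2.
\]
They are bounded below, so they converge and $\int\gamma\|v\|^2<\infty$. Thus $\|v\|$ converges, and its limit is zero because $\int\gamma=\infty$.

If $0\notin C(x^*)$, there is a vector $u$ with $\ip gu\ge1$ for large $s$. Then $\ip vu'\le-1+o(1)$, which contradicts $v\to0$. This proves (i).

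Each $\W_i$ tends to zero, so integration gives the first inequality in (ii). The others follow from \eqref{merit} and $L/2\le A$. Part (iii) follows from (ii).
\end{proof}

\section{The universal speed limit}\label{sec:universal}
\subsection{A lower bound for every trajectory}
Fix a trajectory converging to $x^*$. The force $g$ need not be bounded by a multiple of $\sqrt\V$, so Gronwall's lemma does not apply to $\V$. We therefore discard the component of the velocity that the limiting gradients resist. Define
\[
N:=\{u:\ip{a_i}u\le0\text{ for all }i\},\qquad w:=\proj_N(v),\qquad q:=v-w,\qquad \delta:=\|q\|,
\]
and the reduced energy
\[
\mathcal E:=\|w\|^2+Ar^2\le\V .
\]
Since $0\in C(x^*)$, we have $\max_i\ip{a_i}u\ge0$ for all $u$. Lemma~\ref{hoffman} then gives $h>0$ such that
\begin{equation}\label{h}
\max_i\ip{a_i}u\ge h\dist(u,N)\qquad(u\in\R^n).
\end{equation}

\begin{lemma}\label{twoineq}
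The following inequalities hold:
\begin{align}
\mathcal E'&\ge-(\kappa+2\gamma)\mathcal E-2\sqrt{A\mathcal E}\,\delta,\label{Eineq}\\
\tfrac12(\delta^2)'&\le-(h-Lr)\delta+\frac L{\sqrt A}\,\mathcal E.\label{dineq}
\end{align}
\end{lemma}
\begin{proof}
By \eqref{disc}, $g=g^*+Ay+\tilde g$ with $\|\tilde g\|\le Br$. Also $\ip{g^*}w\le0$, since $w\in N$. Therefore
\begin{align*}
\mathcal E'&=2\ip w{-\gamma v-g^*-Ay-\tilde g}+2A\ip y{w+q}\\
&\ge-2\gamma\|w\|^2-2Br\|w\|-2Ar\delta .
\end{align*}
The bounds $2\sqrt A\,r\|w\|\le\mathcal E$ and $\sqrt A\,r\le\sqrt{\mathcal E}$ give \eqref{Eineq}.

The maximality of $g$ and \eqref{h} give $\ip gv\ge h\delta-Lr\|v\|$. On the other hand, $\ip gw\le\ip{g-g^*}w\le Lr\|w\|$. Hence
\[
\tfrac12(\delta^2)'=-\gamma\delta^2-\ip gv+\ip gw\le-h\delta+Lr(\delta+2\|w\|),
\]
and \eqref{dineq} follows.
\end{proof}

The next lemma shows that the discarded component eventually becomes quadratically small.
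\begin{lemma}\label{slave}
Let $M=4L/(h\sqrt A)$. Then $\delta\le M\mathcal E$ for all large $s$.
\end{lemma}
\begin{proof}
Take $s$ so large that $Lr\le h/4$. Where $\delta>M\mathcal E$, dividing \eqref{dineq} by $\delta$ gives $\delta'\le-h/2$. The right-hand side of \eqref{Eineq} tends to zero by Lemma~\ref{energy}. Thus, for large $s$, we have $(\delta-M\mathcal E)'\le-h/4$ wherever $\delta-M\mathcal E>0$. Apply Lemma~\ref{finite}.
\end{proof}

\begin{theorem}\label{universal}
Under Assumption~\ref{standing}, let a trajectory converge to $x^*$ without stopping. Then there is $c>0$, depending on the trajectory, such that
\[
\frac{\|\dot x(t)\|^2}{\beta(t)}+\frac{L+\mu}2\|x(t)-x^*\|^2\ \ge\ \frac c{t^{2\alpha}\beta(t)}\exp\Big(-\kappa\int_1^t\sqrt{\beta(\tau)}\,d\tau\Big)\qquad(t\ge1).
\]
\end{theorem}
\begin{proof}
For large $s$, Lemma~\ref{slave} gives $\V=\mathcal E+\delta^2\le\mathcal E+M^2\mathcal E^2$. Hence $\mathcal E>0$ by Lemma~\ref{energy}(iii). Put $Z=\mathcal E^{-1/2}$. By \eqref{Eineq} and Lemma~\ref{slave},
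\[
Z'\le\Big(\frac\kappa2+\gamma\Big)Z+M\sqrt A,
\qquad\text{and so}\qquad
\Big(\frac{e^{-\kappa s/2}Z}\omega\Big)'\le\frac{M\sqrt A}\omega .
\]
By \eqref{omegaint}, $e^{-\kappa s/2}Z/\omega$ is bounded above. This gives $\V\ge\mathcal E\ge c\,\omega^{-2}e^{-\kappa s}$ for large $s$. Since $\V$ is positive and continuous, the bound extends to all $s\ge0$ with a smaller $c$.
\end{proof}

\begin{corollary}\label{cor}
Under the hypotheses of Theorem~\ref{universal}:
\begin{enumerate}
\item for no $\kappa'>\kappa$ is $\W(t)=O(e^{-\kappa's(t)})$;
\item if $\mu>0$, the bound of Theorem~\ref{universal} also holds for $u_0(x(t))+\|\dot x(t)\|^2/(2\beta(t))$, with a smaller $c$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) Suppose that $\W=O(e^{-\kappa's})$, and take $\kappa<\kappa''<\kappa'$. Lemma~\ref{energy}(ii) and the polynomial growth of $1/\gamma$ give $\int_s^{s+1}\|v\|^2=O(e^{-\kappa''s})$. Applying the Cauchy--Schwarz inequality on unit intervals and summing, we obtain
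\[
r(s)\le\int_s^\infty\|v\|=O(e^{-\kappa''s/2}).
\]
Thus $\int_s^{s+1}\V=O(e^{-\kappa''s})$. This contradicts Theorem~\ref{universal}, because $\omega$ grows polynomially.

(ii) Since $\W\ge0$, we have $f_i(x)-f_i(x^*)\ge-\frac12\|v\|^2$ for all $i$. Strong convexity at the midpoint $z=(x+x^*)/2$ gives
\[
f_i(x)-f_i(z)\ge\tfrac12\big(f_i(x)-f_i(x^*)\big)+\tfrac\mu8r^2\ge-\tfrac14\|v\|^2+\tfrac\mu8r^2 .
\]
Hence $u_0(x)+\frac12\|v\|^2\ge\frac14\|v\|^2+\frac\mu8r^2$, which is at least a positive multiple of $\V$.
\end{proof}

\begin{remark}
Stopping must be excluded. Take $f_{1,2}(x)=\frac12(x\mp1)^2$ on $\R$. While $|x|\le\frac12$ and $v\ne0$, the force $g$ has the sign of $v$ and $|g|\ge\frac12$. A trajectory leaving $0$ with small velocity therefore stops.
\end{remark}

\subsection{Exponential convergence and optimality of the constant}
The first example shows that the exponential factor is needed already for $m=2$. In the clock $s$ it is Reid's oscillator with hysteretic damping \cite{Reid}, up to a vanishing viscous term.

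\begin{example}\label{two}
Let $n=1$, $0<\mu<L$, $f_1(x)=\frac\mu2x^2$ and $f_2(x)=\frac L2x^2$. Then every trajectory with nonzero initial state converges to $0$ without stopping, and
\begin{equation}\label{tworate}
\lim_{t\to\infty}\frac{\log\W(t)}{s(t)}=-\frac{2\log(L/\mu)}{\pi(\mu^{-1/2}+L^{-1/2})} .
\end{equation}
\end{example}
\begin{proof}
Equation \eqref{DI} reads $v'=-\gamma v-k(s)x$ with $k(s)\in[\mu,L]$. Here $k=\mu$ where $xv<0$, and $k=L$ where $xv>0$. By Gronwall's lemma, $(x,v)$ never vanishes. Its clockwise angular velocity is
\[
\frac{v^2+kx^2+\gamma xv}{x^2+v^2}\ge\min\{1,\mu\}-\frac\gamma2 .
\]
So for large $s$ the zeros of $v$ and $x$ alternate with bounded gaps, and $k$ is constant between consecutive zeros.

Consider a turning point with $|x|=X$. Since $\gamma\to0$, comparison with the undamped linear equation shows that $x$ reaches $0$ after time $\pi/(2\sqrt\mu)+o(1)$, with $v^2=(\mu+o(1))X^2$. The next turning point comes after a further time $\pi/(2\sqrt L)+o(1)$, and there $x^2=(\mu/L+o(1))X^2$. Between these turning points, $\W=\frac\mu2x^2+\frac12v^2$ is comparable to $X^2$. This proves \eqref{tworate}.
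\end{proof}
For $\mu=L/16$ the exponent in \eqref{tworate} exceeds $0.35\sqrt L$ in absolute value, while the universal limit for convex objectives is $\sqrt{L/2}<0.71\sqrt L$. Either objective alone would give only polynomial decay.

A common minimizer is not essential. The same trajectories, with $x_2\equiv0$, solve \eqref{MITS} for the three objectives $\frac\mu2\|x\|^2$ and $\frac L2x_1^2+\frac\mu2x_2^2\pm x_2$ on $\R^2$, which have no common minimizer.

We now show that $\kappa$ cannot be lowered. The extremal trajectories are close to logarithmic spirals. They are unstable, so we construct them backward in time.

\begin{theorem}\label{sharp}
Let $0\le\mu<L$, and let $\alpha,\beta$ satisfy Assumption~\ref{standing}(ii). On $\R^2$ consider
\[
f_j(x)=\frac\mu2\|x\|^2+\frac{L-\mu}2\Big(x_1\cos\frac{\pi j}m+x_2\sin\frac{\pi j}m\Big)^2,\qquad j\in[m].
\]
There are constants $m_0$ and $C_0$, depending only on $\mu$ and $L$, with the following property. For every $m\ge m_0$, some trajectory converges to $0$ without stopping and satisfies
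\[
\W(t)\le\V(t)=O\Big(\exp\big(-\kappa(1-C_0m^{-2})\,s(t)\big)\Big).
\]
\end{theorem}
\begin{proof}
The Hessian of each $f_j$ has eigenvalues $\mu$ and $L$, so Assumption~\ref{standing}(i) holds.

\emph{Step 1: reduction to an equation in the plane.} Identify $\R^2$ with $\mathbb C$. Then $\nabla f_j(x)=Ax+B\zeta_j\bar x$ with $\zeta_j=e^{2\pi\mathrm ij/m}$. For $x,v\ne0$ we can write
\[
\zeta_j\bar x=|x|\frac v{|v|}\eta_j,\qquad \eta_j:=\frac{\zeta_j\bar x\bar v}{|xv|}.
\]
The indices that maximize $\ip{\nabla f_j(x)}v$ are those that maximize $\operatorname{Re}\eta_j$, and for them $|\arg\eta_j|\le\pi/m$. Taking convex combinations, we find
\begin{equation}\label{force}
g=Ax+B|x|\frac v{|v|}\eta,\qquad|\eta-1|\le\frac\pi m,\qquad\operatorname{Re}\eta\ge\cos\frac\pi m .
\end{equation}
The ratio $z=v/x$ therefore satisfies
\[
\frac{z'}z=-z-\frac Az-\frac{B\eta}{|z|}-\gamma .
\]
With $z=\sqrt A\,e^{\rho+\mathrm i\psi}$ this becomes
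\begin{equation}\label{polar}
\begin{aligned}
\rho'&=-2\sqrt A\cosh\rho\cos\psi-\kappa e^{-\rho}\operatorname{Re}\eta-\gamma,\\
\psi'&=-2\sqrt A\sinh\rho\sin\psi-\kappa e^{-\rho}\operatorname{Im}\eta .
\end{aligned}
\end{equation}

\emph{Step 2: a backward invariant region.} For $\eta=1$ and $\gamma=0$, system \eqref{polar} has the equilibrium $(0,\psi_*)$, where $\cos\psi_*=-B/(2A)$ and $\psi_*\in(\pi/2,2\pi/3]$. Its Jacobian there is
\[
J=\begin{pmatrix}\kappa&2\sqrt A\sin\psi_*\\-2\sqrt A\sin\psi_*&0\end{pmatrix}.
\]
The trace and determinant are positive, so both eigenvalues have positive real part. Hence there is a positive definite quadratic form $Q$ with $\ip{\nabla Q(\xi)}{J\xi}=\|\xi\|^2$.

Let $\xi=(\rho,\psi-\psi_*)$, and choose $s_1$ such that $\gamma\le1/m$ on $[s_1,\infty)$. For $s\ge s_1$ and small $\xi$, \eqref{force} and \eqref{polar} give
\[
Q(\xi)'\ge\|\xi\|^2-C_1\|\xi\|\big(\|\xi\|^2+1/m\big),
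\]
where $C_1$ depends only on $\mu$ and $L$. So there is $C_2=C_2(\mu,L)$ such that, for all large $m$, we have $Q(\xi)'>0$ whenever $C_2/m\le\sqrt{Q(\xi)}\le2C_2/m$.

Let $\mathcal Z$ be the compact set of those $z$ for which $\sqrt{Q(\xi)}\le C_2/m$. While $z\in\mathcal Z$, the identity $x'=zx$ prevents $x$ and $v$ from reaching zero. Consequently, if $z(k)\in\mathcal Z$ for some $k>s_1$, then $z\in\mathcal Z$ on all of $[s_1,k]$.

\emph{Step 3: a trajectory that remains in the region.} The right-hand side of \eqref{DI} has closed graph, nonempty compact convex values and linear growth, so Lemma~\ref{inclusion} applies. For each integer $k>s_1$, take a solution on $[0,\infty)$ with $x(k)=1$ and $v(k)=\sqrt A\,e^{\mathrm i\psi_*}$. By Step 2, it has $z\in\mathcal Z$ on $[s_1,k]$.

Positive multiples of solutions are solutions, so we may rescale each one to have $|x(s_1)|=1$. A subsequence converges locally uniformly to a solution with $|x(s_1)|=1$ and $v\in x\mathcal Z$ on $[s_1,\infty)$. Along this solution $x$ and $v$ do not vanish on $[s_1,\infty)$, so it does not stop.

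\emph{Step 4: the rate.} For $\V=|v|^2+A|x|^2$ we have $2\sqrt A|x||v|=\V/\cosh\rho$. By \eqref{force},
\[
\V'=-2\gamma|v|^2-2B|x||v|\operatorname{Re}\eta\le-\kappa\,\frac{\cos(\pi/m)}{\cosh\rho}\,\V\qquad(s\ge s_1).
\]
On $\mathcal Z$ we have $|\rho|=O(1/m)$, so the fraction is at least $1-C_0m^{-2}$. Taking $m_0^2>C_0$, we obtain convergence to $0$ at the stated rate. Finally, $\W\le\V$ by Lemma~\ref{energy}.
\end{proof}

\section{Limits with a unique multiplier}\label{sec:unique}
Throughout this section a trajectory converges to $x^*$, and $\Lambda(x^*)=\{\lambda\}$. Put $I=\{i:\lambda_i>0\}$.

If there were two distinct multipliers, their difference would be an affine dependence among the $a_i$. For $m=2$ this forces $a_1=a_2=0$. This justifies the two sufficient conditions for uniqueness given in the introduction.

\subsection{Locking and the polynomial barrier}
We now replace the fixed cone $N$ by a moving one:
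\[
b_i(s):=\nabla f_i(x(s))-\nabla f_\lambda(x(s)),\qquad N(s):=\{u:\ip{b_i(s)}u\le0\text{ for all }i\}.
\]
Then $\sum_i\lambda_ib_i=0$, $b_i\to a_i$, and $\|b_i(\sigma)-b_i(s)\|\le2L\|x(\sigma)-x(s)\|$. With $b:=\sum_i\theta_ib_i$, equation \eqref{DI} gives
\begin{equation}\label{DIb}
v'=-\gamma v-\nabla f_\lambda(x)-b,\qquad\ip bv=\max_i\ip{b_i}v .
\end{equation}
Uniqueness of the multiplier makes the error bound for $N(s)$ uniform in time.

\begin{lemma}\label{uniform}
There are $h>0$ and $s_1$ such that
\[
\max_i\ip{b_i(s)}u\ge h\dist(u,N(s))\qquad(s\ge s_1,\ u\in\R^n).
\]
\end{lemma}
\begin{proof}
The compact set $\Sigma=\{\vartheta\in\Delta^m:\min_{i\in I}\vartheta_i=0\}$ does not contain $\lambda$, so it contains no multiplier. Hence there are $h>0$ and $s_1$ such that $\|\sum_i\vartheta_ib_i(s)\|\ge h$ for all $\vartheta\in\Sigma$ and $s\ge s_1$.

The maximum in the statement is nonnegative, since $\sum_i\lambda_ib_i=0$. We may therefore assume that $q=u-\proj_{N(s)}(u)\ne0$. By Farkas' lemma, $q=\sum_ic_ib_i(s)$ with $c\ge0$. Subtracting a multiple of $\lambda$ from $c$ does not change $q$, so we can arrange that $c\ge0$ and $\min_{i\in I}c_i=0$. Then $\|q\|\ge h\sum_ic_i$, and
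\[
\|q\|^2=\ip qu\le\Big(\sum_ic_i\Big)\max_i\ip{b_i(s)}u\le\frac{\|q\|}h\max_i\ip{b_i(s)}u .\qedhere
\]
\end{proof}

In the next lemma we track the distance to a moving convex set, as in the theory of Moreau's sweeping process \cite{Mor}.
\begin{lemma}\label{lock}
There is $s_2$ such that $v(s)\in N(s)$ for all $s\ge s_2$.
\end{lemma}
\begin{proof}
Let $\delta(s)=\dist(v(s),N(s))$. For $s,\sigma\ge s_1$ and $u\in N(s)$, Lemma~\ref{uniform} gives
\[
\dist(u,N(\sigma))\le\frac{2L}h\|x(\sigma)-x(s)\|\,\|u\| .
\]
Taking $u=\proj_{N(s)}(v(\sigma))$, we obtain
\begin{equation}\label{moving}
\delta(\sigma)\le\dist(v(\sigma),N(s))+\frac{2L}h\|x(\sigma)-x(s)\|\,\|v(\sigma)\| .
\end{equation}
Since $x$ and $v$ are locally Lipschitz, so is $\delta$.

Consider a time $s$ at which $\delta(s)>0$, both $\delta$ and $v$ are differentiable, and \eqref{DIb} holds. Put $q=v-\proj_{N(s)}(v)$. Letting $\sigma\downarrow s$ in \eqref{moving} gives
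\[
\delta'\le\frac{\ip q{v'}}\delta+\frac{2L}h\|v\|^2 .
\]
We have $\ip qv=\delta^2$ and $\ip qb\ge\ip vb\ge h\delta$. Hence
\[
\delta'\le-h+\|\nabla f_\lambda(x)\|+\frac{2L}h\|v\|^2 .
\]
The last two terms tend to zero, and Lemma~\ref{finite} finishes the proof.
\end{proof}

\begin{theorem}\label{poly}
Under Assumption~\ref{standing}, let a trajectory converge to a point $x^*$ with a unique multiplier $\lambda$. Then there is $T$ such that, on $[T,\infty)$:
\begin{enumerate}
\item for every $j$ with $\lambda_j>0$,
\[
f_j(x(t))-f_j(x^*)=\min_{i\in[m]}\big(f_i(x(t))-f_i(x^*)\big)=u_0(x(t));
\]
\item $t^{2\alpha}\beta(t)\W(t)$ is nondecreasing.
\end{enumerate}
In particular, either the trajectory stops, or $\W(t)\ge c/(t^{2\alpha}\beta(t))$ for some $c>0$ and all $t\ge1$.
\end{theorem}
\begin{proof}
Define
\[
P:=f_\lambda(x)-f_\lambda(x^*)\ge0,\qquad D_i:=f_i(x)-f_i(x^*)-P .
\]
For $s\ge s_2$, Lemma~\ref{lock} gives $D_i'=\ip{b_i}v\le0$. Since $D_i\to0$, it follows that $D_i\ge0$. As $\sum_i\lambda_iD_i=0$, we get $D_j=0$ for $j\in I$. Together with \eqref{merit}, this proves (i) and shows that $u_0(x)=P$.

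For $s\ge s_2$ we also have $\ip bv=\max_i\ip{b_i}v=0$. Thus \eqref{DIb} yields
\begin{equation}\label{identity}
\W=P+\tfrac12\|v\|^2,\qquad\W'=-\gamma\|v\|^2\ge-2\gamma\W .
\end{equation}
Hence $\omega^2\W$ is nondecreasing, which is (ii). The last assertion follows from Lemma~\ref{energy}(iii).
\end{proof}

\begin{remark}
The order in Theorem~\ref{poly} is attained. Take $m=n=1$ and $f_1(x)=\frac12\max\{x,0\}^2$, and start from rest at $x=1$. The trajectory crosses $0$ with negative velocity. Afterwards $\dot x=-c\,t^{-\alpha}$ and $\W=c^2/(2t^{2\alpha}\beta)$.

It is pointed out in \cite{Yin} that the first term of \eqref{gap} may be negative, which prevents a bound on $\W$ from passing to its two terms. By part (i), this obstacle disappears after a finite time when the multiplier is unique.
\end{remark}

\subsection{The exact rate at a nondegenerate limit}
Objectives with $\lambda_i=0$ may keep exerting a force after the time $s_2$. We first show that their weights are small.

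\begin{lemma}\label{weights}
For almost all large $s$, $\|\theta-\lambda\|=O(r+\|v\|)$.
\end{lemma}
\begin{proof}
Fix $s>s_2$ at which $v$ and all $b_i$ are differentiable and \eqref{DIb} holds. The function
\[
\sigma\mapsto\sum_i\theta_i(s)\ip{b_i(\sigma)}{v(\sigma)}
\]
is nonpositive near $s$ and vanishes at $s$. Its derivative at $s$ is therefore zero. Since $\|b_i'\|\le2L\|v\|$, this gives $|\ip b{v'}|\le2L\|v\|^2$.

Inserting \eqref{DIb} and $\ip bv=0$, we get $\|b\|^2\le Lr\|b\|+2L\|v\|^2$. Hence
\[
\|g^*\|\le\|b\|+2Lr=O(r+\|v\|).
\]
Now apply Lemma~\ref{hoffman} to the linear system defining $\Lambda(x^*)=\{\lambda\}$.
\end{proof}

\begin{theorem}\label{exact}
Under the hypotheses of Theorem~\ref{poly}, let $\beta(t)=t^p$ with $p\ge0$. Suppose that the $f_i$ are $C^3$ near $x^*$ and that $H:=\nabla^2f_\lambda(x^*)$ is positive definite. If the trajectory does not stop, then there are $0<c_1\le c_2$ such that
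\[
c_1t^{-\alpha-p/2}\le\W(t)\le c_2t^{-\alpha-p/2}\qquad(t\ge1).
\]
Moreover, $0<\limsup_{t\to\infty}t^{\alpha+p/2}u_0(x(t))<\infty$.
\end{theorem}
\begin{proof}
We work with large $s$ and use $P$ and $D_i$ from the proof of Theorem~\ref{poly}. Put $\varepsilon=\sqrt\W>0$. Since $H$ is positive definite, \eqref{identity} gives $r+\|v\|=O(\varepsilon)$. It also gives $\W'/\W=O(\gamma)$ and
\begin{equation}\label{X}
\big(\log(\omega\W)\big)'=-\tfrac12\gamma X,\qquad X:=\frac{\|v\|^2-2P}\W .
\end{equation}
We show that $X$ averages to zero, by bounding it on both sides by derivatives of bounded functions. Taylor's formula and Lemma~\ref{weights} give
\begin{equation}\label{taylor}
\begin{aligned}
g&=g^*+Hy+O(\varepsilon^2),&\qquad\ip{Hy}y&=2P+O(\varepsilon^3),\\
\ip{a_i}y&=D_i+O(\varepsilon^2),&\ip{a_i}v&=D_i'+O(\varepsilon^2).
\end{aligned}
\end{equation}

\emph{Step 1: a lower bound for $X$.} Recall that $\sum_i\lambda_ia_i=0$, $\sum_i\lambda_iD_i=0$ and $D_i\ge0$. Therefore
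\[
\ip{g^*}y=\sum_i(\theta_i-\lambda_i)\ip{a_i}y=\sum_i\theta_iD_i+O(\varepsilon^3)\ge-O(\varepsilon^3).
\]
Thus $\ip gy\ge2P-O(\varepsilon^3)$. The bounded function $\Xi_1=\ip yv/\W$ then satisfies
\begin{equation}\label{Xi1}
\Xi_1'=\frac{\|v\|^2-\ip gy}\W+O(\gamma)\le X+O(\varepsilon+\gamma).
\end{equation}

\emph{Step 2: an upper bound for $X$.} Let $S=\{u:\ip{a_i}u=0\text{ for all }i\}$. Let $\Pi$ be the projection onto $S$ that is orthogonal for the inner product $\ip{H\cdot}\cdot$. Then $\ip{g^*}{\Pi y}=0$ and $\ip{Hy}{\Pi y}\le\ip{Hy}y$, so
\[
\ip g{\Pi y}\le2P+O(\varepsilon^3).
\]
The linear maps $u\mapsto u-\Pi u$ and $u\mapsto(\ip{a_i}u)_i$ have the same kernel. Hence $\|u-\Pi u\|\le C_3\sum_i|\ip{a_i}u|$ for some constant $C_3$.

Put $D=\sum_iD_i$, so that $D=O(\varepsilon)$. Using $D_i'\le0$, \eqref{taylor} and $\|v\|\le\sqrt2\,\varepsilon$, we find
\[
\ip v{\Pi v}\ge\|v\|^2+\sqrt2\,C_3\,\varepsilon D'-O(\varepsilon^3).
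\]
Also $(D/\varepsilon)'=D'/\varepsilon+O(\gamma)$. Therefore the bounded function
\[
\Xi_2:=\frac{\ip v{\Pi y}}\W-\sqrt2\,C_3\frac D\varepsilon
\]
satisfies
\begin{equation}\label{Xi2}
\Xi_2'=\frac{\ip v{\Pi v}-\ip g{\Pi y}}\W-\sqrt2\,C_3\frac{D'}\varepsilon+O(\gamma)\ge X-O(\varepsilon+\gamma).
\end{equation}

\emph{Step 3: integration.} Here $\omega=t^{\alpha+p/2}$ and $\gamma=(\alpha+p/2)t^{-1-p/2}$. So $\gamma$ is decreasing and $\int\gamma^2\,ds<\infty$. Fix a large $s_3$. Integration by parts shows that $\int_{s_3}^s\gamma\,\Xi_j'$ is bounded in $s$ for $j=1,2$. Combining \eqref{X}, \eqref{Xi1} and \eqref{Xi2}, we get
\begin{equation}\label{boot}
|\log(\omega\W)|\le C_4+C_4\int_{s_3}^s\gamma\varepsilon .
\end{equation}
Since $\varepsilon\to0$, the right-hand side is $o(\log\omega)$. Thus $\varepsilon\le\omega^{-1/4}$ for large $s$. As $\gamma=\omega'/\omega$, it follows that $\int_{s_3}^\infty\gamma\varepsilon<\infty$. By \eqref{boot}, $\log(\omega\W)$ is bounded. This is the two-sided estimate for large $t$, and it extends to all $t\ge1$ by positivity and continuity.

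Finally, $u_0(x)=P\le\W$ for large $s$. If $\omega P\to0$, then $P/\W\to0$ and $X\to2$. By \eqref{X}, this would force $\log(\omega\W)\to-\infty$, a contradiction.
\end{proof}

\begin{example}
Let $f_{1,2}(x)=\frac12(x_1\mp1)^2+\frac12x_2^2$ and $\beta(t)=t^p$, and start from rest at $(0,1)$. There is a trajectory with $x_1\equiv0$ and $x_2''+\gamma x_2'+x_2=0$. This is a Bessel-type equation, whose nonzero solutions tend to zero without stopping. Theorem~\ref{exact} applies with $\lambda=(\frac12,\frac12)$ and $H$ the identity.
\end{example}

\section{Conclusion}\label{sec:con}
We have bounded the speed of every convergent trajectory of \eqref{MITS} that does not stop, under Assumption~\ref{standing}. At a limit with a unique multiplier, the gap function decays no faster than $1/(t^{2\alpha}\beta(t))$. For $\beta(t)=t^p$, $C^3$ objectives and a positive definite weighted Hessian, the exponent $2+p$ of \cite{Yin} is replaced by the exact exponent $\alpha+p/2$. When the multiplier is not unique, switching between objectives can produce decay that is exponential in $\int_1^t\sqrt\beta$, with exponent at most $(L-\mu)/\sqrt{2(L+\mu)}$.

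Our proof that this constant is optimal uses many objectives and a specially chosen initial velocity. We have not determined the best constant for a fixed $m\ge2$ or for trajectories starting from rest, where Example~\ref{two} gives only a lower estimate. We also do not characterize the initial data that lead to stopping. The results concern the flow, and we make no claim about the proximal method of \cite{Yin}.

\end{document}
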